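# THE PRICE OF ROBUST ACCELERATION: OPTIMAL RUN-TO-RUN DEVIATION IN SMOOTH CONVEX OPTIMIZATION WITH SMALL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two runs of a stochastic optimizer, on the same objective and from the same initial guess, end at different points. We ask how small this deviation can be for an accelerated optimizer. We consider normalized smooth convex problems in high dimension, with $K$ rounds of gradient queries, i.i.d. unbiased noise of size $\sigma\le K^{-120}$, and target error $\bar m/K^2$, where $\bar m$ lies between a large constant and $K$. We prove that every algorithm, including adaptive, randomized and parallel ones, amplifies the noise on some instance by a factor
$$\exp\big(\Omega(\min\{K,\ln(1/\sigma)\}/\bar m)\big).$$
For $\sigma\le e^{-K}$, SGD with Amortized Nesterov's Momentum matches this bound, prefactor included, up to absolute constants in the prefactor and the exponent. A pipelined variant with $K^2$ queries per round matches the exponent over the whole noise range, up to a factor polynomial in $K$. With that many queries and $\sigma\ge e^{-K}$, the optimal deviation is therefore $\sigma^{1-\Theta(1/\bar m)}$ up to such factors.

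## 1 INTRODUCTION

Nesterov's momentum (Nesterov, 1983) improves the smooth convex rate of gradient descent from $O(1/K)$ to $O(1/K^2)$. Amortized Nesterov's Momentum [ANM] applies momentum only once every $m$ steps of Stochastic Gradient Descent (SGD). The resulting method, AM1-SGD, has the slower rate $O(m/K^2)$. In experiments it is markedly more *robust*: runs that share an initial guess deviate less. The analysis in [ANM] explains little of this effect, since its deviation term scales as $1/\sqrt{K+m}$ and so changes by at most a factor $\sqrt2$ over $1\le m\le K$. It also leaves open whether a better algorithm could be fast and robust at once.

Earlier theory does not settle the question. Attia & Koren (2021) showed that Nesterov's method is exponentially sensitive to a worst-case change of its input, which is a statement about one method. Mohammadi et al. (2021) bounded the noise amplification of standard momentum methods on strongly convex problems. Regularization restores stability at the cost of logarithmic factors in the rate (Attia & Koren, 2022; Zhang et al., 2023).

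The closest work is Ahn et al. (2022). For $T$ stochastic gradients and error $\epsilon$, they obtained the deviation $\Theta(\sigma/(\epsilon\sqrt T))$. Their lower bound covers linear-span methods, and all methods when $\epsilon\lesssim\sigma^2$. Their upper bound uses SGD with $T=\Omega(1/\epsilon^2)$, far from the accelerated regime.

In this work, we determine the trade-off in the accelerated regime, under the assumptions in the abstract. Write the target error as $\epsilon=\bar m/K^2$, and let $\ell=\min\{K,\ln(1/\sigma)\}$. Our results are as follows:

- **A lower bound for all algorithms** (Theorem 1). With $P$ queries per round, there is an instance on which two runs end at distance at least $\frac{c\sigma}{\epsilon\sqrt{KP}}e^{c\ell/\bar m}$ with probability at least $1/2$. The runs differ only in their i.i.d. samples.

- **Amortization is optimal for $\sigma\le e^{-K}$** (Theorem 2). For every $P$, AM1-SGD with $m=\Theta(\bar m)$ attains this bound up to the values of the constants.

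- **The exponent is right at larger noise too** (Theorem 3). A pipelined form of amortized momentum, with $P=K^2$, has deviation at most $\sigma K^{11}e^{C\ell/\bar m}$.

The results have limits. The hard instances have dimension polynomial in $K$, $P$ and $1/\sigma$. We measure deviation in the parameters, not in the loss. The constants, including the exponent $120$, are not optimized. For $P=1$ and $\ln(1/\sigma)\ll K$, the lower bound holds but we do not prove that it is attained.

The main obstacle is that an algorithm can measure its own deviation by running independent copies of itself, and can then try to cancel it. We therefore do not try to hide the instability. Each sample is given a private block of coordinates $y_j$. The objective forces every reachable point to satisfy a conservation law $\sum_jy_j=Wx$, where $x$ denotes the shared coordinates. We choose $W$ so that $Wx$ is large at *every* accurate point reachable in $K$ rounds. Two runs use different private blocks, so they must end far apart.

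## 2 PRELIMINARIES: ALGORITHMS AND ROBUSTNESS

**Notations** Norms are Euclidean unless indicated, $\mathbb B$ is the unit ball, and $(a)_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Instances** An instance is a distribution over differentiable functions $f_i:\mathbb R^d\to\mathbb R$ with mean $F$. The initial guess is $0$.

**Assumptions.**

*(a) $F$ is convex, has a $1$-Lipschitz gradient, and has a minimizer $x^\star$ with $\|x^\star\|\le1$. We write $F^\star=F(x^\star)$.*

*(b) $\mathbb E_i\nabla f_i(x)=\nabla F(x)$ and $\mathbb E_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.*

For smoothness $L$ and radius $R$, measure errors in units of $LR^2$, noise in units of $LR$, and distances in units of $R$.

**Algorithms** A *$(K,P)$-algorithm* runs for at most $K$ rounds and then outputs a point $X$. In each round it chooses at most $P$ points. For each chosen point $x$ it receives $(f_i(x),\nabla f_i(x))$ with a fresh independent $i$. Its choices are arbitrary measurable functions of the earlier answers, a random seed, and $K,P,\epsilon,\sigma,d$. Ordinary sequential methods have $P=1$. The algorithm is *$\epsilon$-accurate* if $\mathbb EF(X)-F^\star\le\epsilon$ on every instance in every dimension.

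**Robustness** Following Ahn et al. (2022), the *deviation* of an algorithm is the supremum over instances of $(\mathbb E\|X-X'\|^2)^{1/2}$, where $X,X'$ are the outputs of two independent runs. We write $\Delta_P$ for the infimum of the deviation over all $\epsilon$-accurate $(K,P)$-algorithms.

## 3 AMORTIZED MOMENTUM

Algorithm 1 is the reformulated AM1-SGD of [ANM, Section 4]. We take $\beta_s=s/(s+2)$ and learning rate $2/3$, drop the proximal term, and eliminate the auxiliary sequence.

**Algorithm 1** AM1-SGD

**Input:** amortization length $m$, number of blocks $S$. **Initialize:** $x=\tilde x_0=0$.

For $s=0,\dots,S-1$:

1. Repeat $m$ times: $x\leftarrow x-\frac23g$, where $g$ averages $P$ stochastic gradients at $x$.
2. Let $\tilde x_{s+1}$ be the average of the $m$ points produced in Step 1.
3. Set $x\leftarrow\big((s+2)x+(s+1)\tilde x_{s+1}-s\tilde x_s\big)/(s+3)$.

**Output:** $\tilde x_S$.

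### 3.1 PAM-SGD: A PIPELINED VARIANT

Each momentum step may multiply the deviation by a constant, so we would like few blocks. The blocks must then be long, and we can no longer afford to traverse them one step at a time. Instead, we solve for the whole trajectory at once.

**The reference path** Fix a block length $n\ge2$ and a number of blocks $S$, and put $T=nS$. For $\mathbf v=(v_1,\dots,v_T)\in(\mathbb R^d)^T$, with the convention $v_0=0$, define
$$(\mathbf B\mathbf v)_k=\begin{cases}v_{sn}+\frac{s-1}{s+2}(v_{sn}-v_{(s-1)n})&\text{if }k=sn+1,\ s\ge1,\\ v_{k-1}&\text{otherwise.}\end{cases}$$
The reference path $\mathbf p$ is the unique solution of
$$p_k+\nabla F(p_k)=(\mathbf B\mathbf p)_k,\qquad k=1,\dots,T.\tag{1}$$
It consists of implicit gradient steps, with one momentum step per block. It depends only on $F$, so all runs aim at the same target.

**Algorithm 2** PAM-SGD

**Input:** $n,S,J$ with $2^{J+1}\le n$. **Initialize:** $\mathbf z=0\in(\mathbb R^d)^T$.

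For $j=J,J-1,\dots,0$, set $\theta=\sqrt{2^j/n}$ and $\mathbf y\leftarrow\mathbf z$, and repeat the following $\lceil36S\sqrt{2^jn}\rceil$ times:

1. Set $\mathbf x\leftarrow(1-\theta)\mathbf y+\theta\mathbf z$. In one round, obtain a stochastic gradient at each $x_k$, and collect them in $\mathbf g$.
2. Solve the triangular linear system $2\theta(\mathbf z^+-\mathbf z)+\mathbf g+(I-\mathbf B)\mathbf z^+=0$.
3. Set $\mathbf y\leftarrow(1-\theta)\mathbf y+\theta\mathbf z^+$ and $\mathbf z\leftarrow\mathbf z^+$.

**Output:** $z_T$.

**Why several phases** The first phase converges quickly, but in a norm that discounts the end of the path exponentially. Its guarantee allows the noise to be greatly amplified there. Each later phase halves the exponent of this amplification, at a geometrically decreasing cost.

## 4 ROBUSTNESS RESULTS

Let $C_0$ be a sufficiently large absolute constant. Throughout the rest of the paper,
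$$\epsilon=\frac{\bar m}{K^2},\qquad C_0\le\bar m\le K,\qquad0<\sigma\le K^{-120},\qquad\ell=\min\{K,\ln(1/\sigma)\}.\tag{2}$$
Thus $\epsilon$ ranges from Nesterov's rate to the rate of gradient descent, and $K\ge C_0$. The proofs are in the appendices.

**Theorem 1.** *Assume (2). For every $P\ge1$ and every $\epsilon$-accurate $(K,P)$-algorithm, there is an instance of dimension $\mathrm{poly}(K,P,1/\sigma)$ on which two runs with independent samples satisfy*
$$\mathrm{Prob}\left\{\|X-X'\|\ge\frac{c\,\sigma}{\epsilon\sqrt{KP}}\exp\Big(\frac{c\,\ell}{\bar m}\Big)\right\}\ge\frac12 .$$
*This holds whether the runs use independent seeds or share one. The components $f_i$ of the instance are convex and $1$-smooth, and they differ only by linear functions.*

**Theorem 2.** *Assume (2). For every $P\ge1$, AM1-SGD with $S=\lceil12K/\bar m\rceil$ and $m=\lfloor K/S\rfloor$ is an $\epsilon$-accurate $(K,P)$-algorithm with deviation at most*
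$$\frac{\sigma}{\epsilon\sqrt{KP}}\exp\Big(\frac{15K}{\bar m}\Big).$$

**Theorem 3.** *Assume (2). With suitable parameters, one of AM1-SGD and PAM-SGD is an $\epsilon$-accurate $(K,K^2)$-algorithm with deviation at most $\sigma K^{11}\exp(C\ell/\bar m)$.*

*Remarks:* (a) For $\sigma\le e^{-K}$ and every $P$, Theorems 1 and 2 give
$$c\,e^{c/(K\epsilon)}\ \le\ \Delta_P\cdot\frac{\epsilon\sqrt{KP}}{\sigma}\ \le\ e^{15/(K\epsilon)}.$$

(b) For $e^{-K}\le\sigma\le K^{-120}$, Theorems 1 and 3 give
$$cK^{-1/2}\sigma^{1-c/\bar m}\le\Delta_{K^2}\le K^{11}\sigma^{1-C/\bar m}.$$

(c) Within (2), attaining the deviation $O(\sigma/(\epsilon\sqrt{KP}))$ of Ahn et al. (2022) requires $\ell=O(\bar m)$. Equivalently, it requires
$$K=\Omega\Big(\min\Big\{1/\epsilon,\ \sqrt{\ln(1/\sigma)/\epsilon}\Big\}\Big)$$
rounds, however many queries each round contains.

*Understandings:* Accepting an error $\bar m$ times Nesterov's rate divides the *logarithm* of the noise amplification by $\bar m$, and no algorithm gets a better exchange rate. For $\sigma\le e^{-K}$, the amortization length of AM1-SGD traces this optimal curve. At its fast end, every method with error $O(1/K^2)$ amplifies the noise by $e^{\Omega(K)}$. This includes SGD with Nesterov's momentum, and clipping, restarts or ensembling cannot remove the effect.

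**Connections with earlier techniques** The lower bound uses Krylov subspaces as in Nemirovski & Yudin (1983). It uses dead zones and random embeddings as in Woodworth & Srebro (2017) and Carmon et al. (2020). The polynomial estimate is in the spirit of Borwein et al. (1999). Rotating trajectories of a convex gradient field were used against the heavy-ball method by Goujaud et al. (2023). Our additions are the conservation law of Lemma 2 and the metric of Lemma 1 that makes it useful.

Theorem 2 uses nonexpansiveness as in Hardt et al. (2016). The reference path is a blocked form of the accelerated proximal point method (Güler, 1992). The inner loop of PAM-SGD adapts Auslender & Teboulle (2006) to a monotone equation, as in Chen et al. (2017). Iterating on whole trajectories in exponentially weighted norms is classical in waveform relaxation (Lelarasmee et al., 1982).

## 5 CONCLUSIONS

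For high-dimensional smooth convex problems with small noise, run-to-run deviation is an unavoidable cost of acceleration. Amortized momentum attains the optimal exponent, sequentially when $\sigma\le e^{-K}$, and with pipelining, up to polynomial factors, throughout (2). Whether sequential algorithms must pay more when $\ln(1/\sigma)\ll K$ remains open.

## REFERENCES

- [ANM] *Amortized Nesterov's Momentum: Robust and Lightweight Momentum for Deep Learning.*
- Ahn, Jain, Ji, Kale, Netrapalli, Shamir (2022). Reproducibility in optimization: theoretical framework and limits. arXiv:2202.04598.
- Attia, Koren (2021). Algorithmic instabilities of accelerated gradient descent. NeurIPS.
- Attia, Koren (2022). Uniform stability for first-order empirical risk minimization. arXiv:2207.08257.
- Auslender, Teboulle (2006). Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim.
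- Borwein, Erdélyi, Kós (1999). Littlewood-type problems on [0,1]. Proc. London Math. Soc.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. Math. Program.
- Chen, Lan, Ouyang (2017). Accelerated schemes for a class of variational inequalities. Math. Program.
- Goujaud, Taylor, Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv preprint.
- Güler (1992). New proximal point algorithms for convex minimization. SIAM J. Optim.
- Hardt, Recht, Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. ICML.
- Lelarasmee, Ruehli, Sangiovanni-Vincentelli (1982). The waveform relaxation method for time-domain analysis of large scale integrated circuits. IEEE Trans. CAD.
- Mohammadi, Razaviyayn, Jovanović (2021). Robustness of accelerated first-order algorithms for strongly convex optimization problems. IEEE Trans. Automat. Control.
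- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.*
- Nesterov (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl.
- Woodworth, Srebro (2017). Lower bound for randomized first order convex optimization. arXiv preprint.
- Zhang, Yang, Karbasi, He (2023). Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. arXiv:2310.17759.

# Appendices

## A PROOF OF THEOREM 1

Set $\Gamma=K^6e^{\ell/20}$. By (2), $\Gamma^{10}\le K^{60}\sigma^{-1/2}\le1/\sigma$.

### A.1 A METRIC IN WHICH ACCURATE POINTS ARE LARGE

**Lemma 1.** *There are $N\le\Gamma$, symmetric $N\times N$ matrices $A,W_0$ and a vector $b\in\mathbb R^N$ with*
$$\Gamma^{-1}I\preceq A\preceq\tfrac14I,\qquad I\preceq W_0\preceq\Gamma I,\qquad\|b\|\ge\Gamma^{-1},\qquad\|A^{-1}b\|\le1,$$
*such that the following holds. Let $Q(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle$ and $V_k=\mathrm{span}\{b,\dots,A^{k-1}b\}$, with $V_0=\{0\}$. For every $x\in V_K$:*

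*(a) $\langle W_0x,W_0Ax\rangle\ge4\|W_0Ax\|^2$.*

*(b) If $Q(x)-\min Q\le10^3\epsilon$, then $\|W_0x\|\ge\frac c\epsilon e^{c\ell/\bar m}\|W_0b\|$.*

*Proof.* Put
$$u=\frac{\ell}{20K}\in\Big[\frac1K,1\Big],\qquad\kappa=16000\,\epsilon,\qquad\tau=320\kappa,\qquad r=\Big\lfloor\frac u{32K\tau}\Big\rfloor .$$
The quantity inside the floor is a constant multiple of $\ell/\bar m$. Since $K^2\tau\ge1$, we have $r\le uK$.

If $r=0$, then $\ell/\bar m$ is bounded. Take $N=1$, $A=2\kappa$, $b=\sqrt2\kappa$ and $W_0=1$. Part (a) follows from $A\le1/4$. The hypothesis of (b) gives $|x-1/\sqrt2|\le1/4$, which proves (b). From now on assume $r\ge1$.

**An ellipse.** Define the entire function
$$\lambda(s)=\tfrac1{16}\big(\cosh u-\cosh(u-s)\big).$$
Concavity on the real line and the bound $\sinh2u\le4u$ give, respectively,
$$\lambda(s)\ge us/32\quad(0\le s\le u),\qquad|\lambda(s)|\le u|s|/4\quad(s\in\mathbb C,\ |s|\le u).\tag{3}$$
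For real $\phi$ we have $16\lambda(i\phi)=\cosh u\,(1-\cos\phi)+i\sinh u\sin\phi$. Hence $|16\lambda(i\phi)|^2\le2\cosh^2u\,(1-\cos\phi)$. Since $\cosh u\le2$, this gives
$$\mathrm{Re}\,\lambda(i\phi)\ge4|\lambda(i\phi)|^2.\tag{4}$$

Let $\varrho=1-1/K$. Let $\nu$ be the probability measure on $[0,2\pi)$ with Poisson density $\frac{1-\varrho^2}{2\pi|e^{i\phi}-\varrho|^2}$. For a polynomial $q$, set $\|q\|_\nu^2=\int|q(\lambda(i\phi))|^2d\nu$. We claim that if $\deg q\le K$, then
$$|q(\lambda(s))|\le3e^{4K|s|}\|q\|_\nu\qquad(|s|\le1).\tag{5}$$

With $\zeta=e^s$, write $q(\lambda(s))=\zeta^{-K}U(\zeta)$, where $U$ is a polynomial of degree at most $2K$. Write further $U(\zeta)=U(\varrho)+(\zeta-\varrho)U_1(\zeta)$. By Poisson's formula, $U(\varrho)$ is the $\nu$-mean of $U(e^{i\phi})$. The corresponding variance is $1-\varrho^2\ge1/K$ times the sum of the squared moduli of the coefficients of $U_1$. The squared mean and the variance are each at most $\|q\|_\nu^2$. Cauchy–Schwarz therefore gives
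$$|U(\zeta)|\le\big(1+\sqrt2K|\zeta-\varrho|\,e^{2K|s|}\big)\|q\|_\nu .$$
Now (5) follows from $|\zeta-\varrho|\le2|s|+1/K$ and $|\zeta|^{-K}\le e^{K|s|}$.

**The quadratic.** Let $A$ be diagonal, with two groups of entries.

- For $j=1,\dots,r$, put $t_j=(j-\frac12)^2$. Use the eigenvalue $\lambda_j=\lambda(\tau t_j/u)$, with $b$-entry $\sqrt{\kappa\lambda_j}$.
- For $j=0,\dots,K$, put $\phi_j=(j+\frac12)\pi/(K+1)$. Use the eigenvalue $\lambda'_j=(\cosh u-\cos\phi_j)/16$, with $b$-entry $K^{-4}$.

The definition of $r$ gives
$$4r^2\tau/u\le r/(8K)\le u.\tag{6}$$
So (3) yields $\lambda_j\ge\tau t_j/32$. Also $\lambda_j'\ge1/(32K^2)$, and all eigenvalues are at most $1/4$. Since $\sum_{j\ge1}1/t_j=\pi^2/2$,
$$\|A^{-1}b\|^2\le\pi^2/20+1024(K+1)K^{-4}\le1.$$
The stated bounds on $N$, $A$ and $b$ follow. In particular, $\|b\|\le1/4$.

**The metric.** For a real polynomial $q$ of degree at most $K$, expand $q(\lambda(s))=\sum_{k=0}^K\alpha_k\cosh k(u-s)$. Discrete orthogonality of the cosines at the nodes $\phi_j$ gives $|\alpha_k|\le2\max_j|q(\lambda'_j)|$. Hence $q\mapsto q(A)b$ is injective on these polynomials, and
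$$\|q\|_\nu\le2(K+1)K^4e^{Ku}\,\|q(A)b\|.$$

For $x\in\mathbb R^N$, let $q_x$ be the polynomial of degree at most $K$ such that $q_x(A)b$ is the orthogonal projection of $x$ onto $V_{K+1}$. Define the positive definite matrix $W_0$ by
$$\|W_0x\|^2=\|x\|^2+\|b\|^2\|q_x\|_\nu^2 .$$
Then $I\preceq W_0\preceq\Gamma I$ and $\|W_0b\|=\sqrt2\|b\|$.

If $x=q(A)b$ with $\deg q<K$, then $q_{Ax}(\lambda)=\lambda q(\lambda)$. Therefore
$$\langle W_0x,W_0Ax\rangle=\langle x,Ax\rangle+\|b\|^2\int\mathrm{Re}\,\lambda(i\phi)\,|q(\lambda(i\phi))|^2d\nu .$$
Part (a) follows from (4) and $A\preceq I/4$.

**Accuracy forces growth.** Let $x=q(A)b$ satisfy the hypothesis of (b). Define the entire function
$$R(t)=1-\lambda(\tau t/u)\,q(\lambda(\tau t/u)).$$
Then $R(0)=1$. Moreover, $Q(x)-\min Q\ge\frac\kappa2\sum_{j\le r}R(t_j)^2$, so $\sum_{j\le r}R(t_j)^2\le1/8$.

Apply the residue theorem to $R(t)\big/\big(t\prod_{j\le r}(1-t/t_j)\big)$ on the circle $|t|=4r^2$. Each factor $1-t/t_j$ has modulus at least $3$ there, so
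$$\Big|1-\sum_{j\le r}\omega_jR(t_j)\Big|\le3^{-r}\max_{|t|=4r^2}|R(t)|,\qquad\omega_j=\prod_{k\le r,\,k\ne j}(1-t_j/t_k)^{-1}.$$
Extending the last product to all $k\ne j$ increases its modulus. Differentiating $\cos(\pi\sqrt t)=\prod_{k\ge1}(1-t/t_k)$ at $t_j$ then gives $|\omega_j|\le2/(\pi\sqrt{t_j})$. Thus $\sum_j\omega_j^2\le2$ and $|\sum_j\omega_jR(t_j)|\le1/2$. It follows that $\max_{|t|=4r^2}|R(t)|\ge3^r/2$.

On the other hand, (3), (5) and (6) bound this maximum by $1+3r^2\tau e^{r/2}\|q\|_\nu$. Therefore
$$\|q\|_\nu\ge\frac{3^r/2-1}{3r^2\tau e^{r/2}}\ge\frac c\tau e^{r/2}.$$
Since $\|W_0x\|\ge\|q\|_\nu\|W_0b\|/\sqrt2$ and $r\ge c\ell/\bar m$, part (b) follows. ∎

### A.2 THE CONSERVATION LAW

Put $\omega=\sigma/\|W_0b\|\in[\sigma/\Gamma,\sigma\Gamma]$ and $W=\omega W_0$. Then $\|Wb\|=\sigma$ and $\|W\|\le\Gamma^{-8}$. Set
$$\eta=\Gamma^{-5},\qquad\rho=32\Gamma^2,\qquad\gamma=\frac{\sigma}{\Gamma^4KP},\qquad D=12(KP)^2.$$

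Choose an orthonormal basis of $\mathbb R^N$ in which each $A^{1/2}V_k$ is spanned by an initial segment. Let $\mathcal C$ be the cube $[-\eta,\eta]^N$ in this basis. For $v=(x,y_1,\dots,y_D)\in\mathcal E=(\mathbb R^N)^{D+1}$, define
$$h(x)=\tfrac12\mathrm{dist}^2\big(A^{1/2}x,\ \mathcal C+\Gamma^{-1}\mathbb B\big),$$
$$\psi(v)=\min_{t\in\mathbb R^N}\Big\{h(x+Wt)+\tfrac12\sum_{j=1}^D\mathrm{dist}^2(y_j-t,\ \rho\mathbb B)\Big\}.$$

The expression in braces is jointly convex, coercive in $t$, and $1$-smooth in $v$ for each fixed $t$. So $\psi$ is convex, and fixing a minimizing $t$ gives it a tight quadratic upper bound of curvature $1$ at every point. Hence $\psi$ is $1$-smooth. Taking $t=0$ shows that $0\le\psi(v)\le\|v\|^2/2$.

For any minimizing $t$, we have $\nabla\psi(v)=(g_0,g_1,\dots,g_D)$, where
$$g_0=\nabla h(x+Wt),\qquad g_j=(\|y_j-t\|-\rho)_+\frac{y_j-t}{\|y_j-t\|},\qquad\sum_{j=1}^Dg_j=Wg_0.\tag{7}$$
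The last identity is stationarity in $t$.

For $I\subseteq\{1,\dots,D\}$, define the subspace
$$E(k,I)=\Big\{(x,y)\in\mathcal E:\ x\in V_k,\quad y_j=0\text{ for }j\notin I,\quad\sum_jy_j=Wx\Big\}.$$

**Lemma 2.** *Let $k\le K$, $|I|\le KP$ and $\|v\|\le2$. Suppose that the projection $(\bar x,\bar y)$ of $v=(x,y)$ onto $E(k,I)$ is within $\gamma$ of $v$. Then*
$$\nabla\psi(v)\in E(k+1,I)\qquad\text{and}\qquad\psi(v)\ge\tfrac12\langle\bar x,A\bar x\rangle-2/\Gamma .$$

*Proof.* Let $t$ be a minimizer. Since $\psi(v)\le2$ and $\|y_1\|\le2$, we have $\|t\|\le\rho+4\le2\rho$. Thus $x'=x+Wt$ satisfies
$$\|x'-\bar x\|\le\gamma+2\rho\Gamma^{-8}\le\eta .$$
This gives $\psi(v)\ge h(x')\ge\frac12(\|A^{1/2}\bar x\|-2/\Gamma)_+^2$. Since $\|A^{1/2}\bar x\|\le1$, the second claim follows.

**The shared block.** The coordinates of $A^{1/2}x'$ outside $A^{1/2}V_k$ have modulus at most $\eta$. Subtracting from $A^{1/2}x'$ its projection onto $\mathcal C$ therefore leaves a vector $A^{1/2}\hat x$ with $\hat x\in V_k$. It satisfies
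$$\|\hat x-\bar x\|\le\sqrt\Gamma(\sqrt N+1)\eta\le2\Gamma^{-4}.$$
Moreover, $g_0=\chi A\hat x$ for some $\chi\in[0,1]$, and $g_0=0$ unless $\|\hat x\|\ge1/\Gamma$. In particular, $g_0\in V_{k+1}$. By (7), it remains to show that $g_j=0$ for all $j\notin I$.

**The private blocks.** Suppose that $g_j\ne0$ for some $j\notin I$. Since $\|y_j\|\le\gamma$ for this $j$, we get $\|t\|\ge\rho-\gamma$. Put
$$e=-t/\|t\|,\qquad G=\sum_{j=1}^D\|g_j\|>0,\qquad\alpha=8/\rho=1/(4\Gamma^2).$$

For nonzero vectors $a,a'$ we have $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a'\|$. So the direction of every $y_j-t$ is within $\alpha$ of $e$. By (7), $\|Wg_0-Ge\|\le\alpha G$. In particular, $g_0\ne0$.

Write $\hat g=WA\hat x$, so that $Wg_0=\chi\hat g$. We obtain
$$G\le2\|\hat g\|,\qquad\big\|\hat g/\|\hat g\|-e\big\|\le2\alpha,\qquad\|\hat g\|\ge\omega\|\hat x\|/\Gamma\ge\omega\Gamma^{-2}.\tag{8}$$
The last chain of inequalities also gives $\|W\hat x\|\le\Gamma^2\|\hat g\|$ and $\|W(\hat x-\bar x)\|\le2\omega\Gamma^{-3}\le\|\hat g\|/2$. By Lemma 1(a),
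$$\langle W\bar x,e\rangle\ge\frac{\langle W\hat x,\hat g\rangle}{\|\hat g\|}-2\alpha\|W\hat x\|-\|W(\hat x-\bar x)\|\ge3\|\hat g\|.$$

For each $j\in I$,
$$\|g_j\|\ge\langle y_j-t,e\rangle-\rho\ge\langle\bar y_j,e\rangle-2\gamma .$$
Sum over $I$ and use $\sum_{j\in I}\bar y_j=W\bar x$. This gives $G\ge3\|\hat g\|-2KP\gamma$. But $2KP\gamma=2\sigma\Gamma^{-4}<\omega\Gamma^{-2}\le\|\hat g\|$. So $G>2\|\hat g\|$, which contradicts (8). ∎

### A.3 THE HARD INSTANCE

Let $a_j\in\mathcal E$ have shared block $b$, private block $y_j=Wb$, and all other blocks zero. Define $H$ by $H(0)=0$ and $H'(s)=\min\{(s)_+,1\}$. For an isometric embedding $O:\mathcal E\to\mathbb R^d$, set
$$f_j(X)=\psi(O^\top X)+H\big(\|X\|^2-1-\psi(O^\top X)\big)-\langle Oa_j,X\rangle,$$
with $j$ uniform on $\{1,\dots,D\}$. Let $F$ be the mean. The noise has norm at most $\|Wb\|=\sigma$.

The map $(s,s')\mapsto s+H(s'-s)$ is convex and nondecreasing in each argument, so each $f_j$ is convex. For $\|X\|\ge2$, the argument of $H$ is at least $1$, and
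$$f_j(X)=\|X\|^2-\tfrac32-\langle Oa_j,X\rangle\ge\tfrac12 .\tag{9}$$
Since $F(0)=0$, the function $F$ has a minimizer in $2\mathbb B$.

On $2\mathbb B$, the gradient of the nonlinear part of $f_j$ is a convex combination of $O\nabla\psi(O^\top X)$ and $2X$. These two vectors differ by at most $6$, and the weight is $6$-Lipschitz. Together with (9), this shows that $f_j$ is $38$-smooth.

Consequently, the functions $x\mapsto f_j(2x)/152$ form an instance in the sense of Section 2. Undoing this rescaling, an $\epsilon$-accurate algorithm becomes an algorithm for $(f_j)$ with
$$\mathbb EF(X)-F^\star\le152\,\epsilon\quad\text{for every }O.\tag{10}$$
Distances change only by a factor $2$, so it suffices to treat this algorithm.

### A.4 ALL ALGORITHMS OBEY THE CONSERVATION LAW

Draw $O$ uniformly at random. Fix the seed and the sample indices of one run, which are independent of $O$. Number the rounds $0,\dots,K-1$, and regard the output as a query of round $K$. Let $I_k$ be the set of indices drawn for the rounds before $k$. Let $\Pi_k$ be the projection onto $E_k=E(k,I_k)$. These subspaces are nested, and $a_j\in E_{k+1}$ for every $j\in I_{k+1}$.

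Call a query $X$ of round $k$ *good* if $\|X\|>2$ or $\mathrm{dist}(O^\top X,E_k)\le\gamma$.

**Lemma 3.** *For some $d=\mathrm{poly}(K,P,1/\sigma)$, all queries of the run are good with probability at least $11/12$.*

*Proof.* Consider a surrogate run in which round $k$ is answered using $O\Pi_{k+1}$ in place of $O$.

On a good query, the true and surrogate answers agree. For $\|X\|>2$, this follows from (9). Otherwise, put $v=O^\top X$. Lemma 2 applies along the whole segment from $v$ to $\Pi_{k+1}v$. On this segment, $\nabla\psi$ lies in $E_{k+1}$ and is therefore orthogonal to the segment. Thus $\psi(v)=\psi(\Pi_{k+1}v)$. By cocoercivity,
$$\|\nabla\psi(v)-\nabla\psi(\Pi_{k+1}v)\|^2\le\langle\nabla\psi(v)-\nabla\psi(\Pi_{k+1}v),\ v-\Pi_{k+1}v\rangle=0,$$
so the gradients agree as well.

A surrogate query $X$ of round $k$ is a function of $O\Pi_k$. Given $O\Pi_k$, the restriction of $O$ to $E_k^\perp$ is a uniform isometry into $(OE_k)^\perp$. Put $d_0=\dim\mathcal E$. If $\|X\|\le2$, the conditional mean of $\mathrm{dist}^2(O^\top X,E_k)$ is at most $4d_0/(d-d_0)$.

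By Markov's inequality and a union bound, all surrogate queries are good except with probability at most
$$\frac{4(KP+1)\,d_0}{\gamma^2(d-d_0)}.$$
This is at most $1/12$ for a polynomially large $d$. When all surrogate queries are good, induction on the rounds shows that the true and surrogate runs coincide. ∎

### A.5 COMPLETING THE PROOF

Consider two runs with the same $O$, with outputs $X,X'$ and index sets $I_K,I'_K$. We exclude three events:

- Some query of either run is not good. By Lemma 3, this has probability at most $1/6$.
- The sets $I_K$ and $I_K'$ intersect. This has probability at most $(KP)^2/D=1/12$.
- $F(X)-F^\star>608\epsilon$. By (10), this has probability at most $1/4$.

None of these bounds requires the seeds to be independent. So for some fixed $O$, none of the three events occurs with probability at least $1/2$. Assume from now on that none occurs.

By (9), $\|X\|\le2$. We may also assume $\|X'\|\le2$ or treat the other case separately, which we do at the end. Let $(\bar x,\bar y)$ be the projection of $O^\top X$ onto $E(K,I_K)$. Lemma 2 and $H\ge0$ give
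$$F(X)\ge Q(\bar x)-2/\Gamma-\gamma-2\sigma\ge Q(\bar x)-\epsilon .$$
At the point $O(A^{-1}b,0)\in\mathbb B$ the term $H$ vanishes, and taking $t=0$ shows that $F^\star\le\min Q$. Hence $Q(\bar x)-\min Q\le609\epsilon$. By the conservation law and Lemma 1(b),
$$\Big(\sum_{j\in I_K}\|\bar y_j\|^2\Big)^{1/2}\ge\frac{\|W\bar x\|}{\sqrt{KP}}\ge\delta,\qquad\text{where }\delta=\frac{c\,\sigma}{\epsilon\sqrt{KP}}e^{c\ell/\bar m}.$$
Note that $4\gamma\le\delta\le\|W\bar x\|\le2\Gamma^{-8}$.

If $\|X'\|\le2$, then $O^\top X'$ is within $\gamma$ of a vector whose blocks in $I_K$ vanish. Therefore $\|X-X'\|\ge\delta-2\gamma\ge\delta/2$.

If $\|X'\|>2$, the segment from $X$ to $X'$ reaches the sphere of radius $2$, where $F\ge1/2$. We have $F(X)\le608\epsilon\le1/4$, and $\|\nabla F\|\le5$ on $2\mathbb B$. So $\|X-X'\|\ge1/20\ge\delta/2$ in this case too. ∎

## B PROOFS OF THEOREM 2 AND THEOREM 3

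### B.1 PROOF OF THEOREM 2

**Accuracy.** The proof of Theorem 1a in [ANM, Appendix B.2.2] shows that, under our assumptions and for any learning rate $\lambda_1\le2/3$,
$$\mathbb EF(\tilde x_S)-F^\star\le\frac{2\|x^\star\|^2}{\lambda_1m(S+1)^2}+8\lambda_1\sigma^2(S+1).$$
Take $\lambda_1=2/3$. Since $S\le K$, we have $m\ge K/(2S)$, and the first term is at most $6/(KS)\le\epsilon/2$. The second term is at most $\epsilon/2$ by (2).

**Deviation.** The map $x\mapsto x-\frac23\nabla F(x)$ is nonexpansive. The noises of the two runs are conditionally centered and independent. So each gradient step increases $\mathbb E\|x-x'\|^2$ by at most $2(2/3)^2\sigma^2/P\le\sigma^2/P$.

Let $d_s$ be the larger of the root mean square differences of $x$ and of $\tilde x_s$ at the start of block $s$. All points produced in Steps 1 and 2 have root mean square difference at most $d_s+\sigma\sqrt{m/P}$. The absolute values of the coefficients in Step 3 sum to at most $3$. Hence
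$$d_{s+1}\le3\big(d_s+\sigma\sqrt{m/P}\big),\qquad d_0=0,$$
and so $d_S\le\frac32\cdot3^S\sigma\sqrt{m/P}$. Finally, $\sqrt m\le\sqrt K\le1/(\epsilon\sqrt K)$ and $S\le13K/\bar m$, which gives the stated bound. ∎

### B.2 THE REFERENCE PATH

**Lemma 4.** *The solution of (1) satisfies $F(p_T)-F^\star\le2/(nS^2)$, and $\|p_k\|\le2$ for all $k$.*

*Proof.* If $p+\nabla F(p)=v$, convexity gives
$$F(p)-F(w)\le\tfrac12\big(\|v-w\|^2-\|p-w\|^2\big)\quad\text{for every }w.$$
In particular, such a step increases neither $F$ nor the distance to $x^\star$. Put $\tilde p_s=p_{sn}$ and $v_s=(\mathbf B\mathbf p)_{sn+1}$. Summing over a block gives
$$F(\tilde p_{s+1})-F(w)\le\tfrac1{2n}\big(\|v_s-w\|^2-\|\tilde p_{s+1}-w\|^2\big).$$

Let $\beta_s=s/(s+2)$ and $\zeta_0=0$, and for $s\ge1$ let $\zeta_s=\frac12\big((s+1)\tilde p_s-(s-1)\tilde p_{s-1}\big)$. Then
$$v_s=\beta_s\tilde p_s+(1-\beta_s)\zeta_s,\qquad\tilde p_{s+1}=\beta_s\tilde p_s+(1-\beta_s)\zeta_{s+1}.$$
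Take $w=\beta_s\tilde p_s+(1-\beta_s)x^\star$, and write $\delta_s=F(\tilde p_s)-F^\star$. We obtain
$$(s+2)^2\delta_{s+1}+\tfrac2n\|\zeta_{s+1}-x^\star\|^2\le s(s+2)\delta_s+\tfrac2n\|\zeta_s-x^\star\|^2.$$
Since $s(s+2)\le(s+1)^2$, this telescopes. It gives the error bound, and also $\|\zeta_s-x^\star\|\le1$ for all $s$. By induction, all $\tilde p_s$, $v_s$ and $p_k$ lie within distance $1$ of $x^\star$. ∎

### B.3 ONE PHASE OF PAM-SGD

**Lemma 5.** *Put $S_j=2^jS$. Let $\mathcal R$ and $\mathcal R^+$ be the values of $\mathbb E\sum_k\|z_k-p_k\|^2$ before and after phase $j$. Then*
$$\mathcal R^+\le e^{6S_j}\big(2n\,e^{-18S_j}\,\mathcal R+n^{3/2}T\sigma^2\big).$$

*Proof.* Put $\mu=\theta^2=2^j/n\in[1/n,1/2]$. For $sn<k\le(s+1)n$, define the weight $w_k=(1-\mu)^{2k}e^{-2s}$. Since $\mu T=S_j\ge S$, we have $e^{-6S_j}\le w_k\le1$. In this proof, bold vectors carry the inner product $\langle\mathbf v,\mathbf v'\rangle=\sum_kw_k\langle v_k,v_k'\rangle$.

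**Strong monotonicity.** If $k$ does not end a block, $v_k$ occurs only in row $k+1$ of $\mathbf B\mathbf v$, and that row has weight $(1-\mu)^2w_k$. A momentum row has squared norm at most $6\|v_{sn}\|^2+3\|v_{(s-1)n}\|^2$. So if $k$ ends a block, $\|v_k\|^2$ receives total weight at most
$$(6e^{-2}+3e^{-4})(1-\mu)^2w_k\le(1-\mu)^2w_k.$$
Thus $\|\mathbf B\|\le1-\mu$, and $\langle(I-\mathbf B)\mathbf v,\mathbf v\rangle\ge\mu\|\mathbf v\|^2$.

**One round.** Define
$$\mathcal D(\mathbf v)=\sum_kw_k\big(F(v_k)-F(p_k)-\langle\nabla F(p_k),v_k-p_k\rangle\big).$$
In the weighted inner product, $\mathcal D$ is convex, nonnegative and $1$-smooth. It vanishes at $\mathbf p$, and its gradient is $(\nabla F(v_k)-\nabla F(p_k))_k$.

Let $\boldsymbol\xi$ be the noise in $\mathbf g$. It is conditionally centered, with $\mathbb E\|\boldsymbol\xi\|^2\le T\sigma^2$. By (1), Step 2 reads
$$\nabla\mathcal D(\mathbf x)=2\theta(\mathbf z-\mathbf z^+)-(I-\mathbf B)(\mathbf z^+-\mathbf p)-\boldsymbol\xi .$$
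Let $\mathbf y^+$ be the new value of $\mathbf y$, so that $\mathbf y^+-\mathbf x=\theta(\mathbf z^+-\mathbf z)$. Smoothness, convexity and strong monotonicity give
$$\begin{aligned}\mathcal D(\mathbf y^+)&\le(1-\theta)\mathcal D(\mathbf y)+\theta\langle\nabla\mathcal D(\mathbf x),\mathbf z^+-\mathbf p\rangle+\tfrac\mu2\|\mathbf z^+-\mathbf z\|^2\\&\le(1-\theta)\mathcal D(\mathbf y)+\mu\|\mathbf z-\mathbf p\|^2-\mu(1+\theta)\|\mathbf z^+-\mathbf p\|^2\\&\qquad-\tfrac\mu2\|\mathbf z^+-\mathbf z\|^2-\theta\langle\boldsymbol\xi,\mathbf z^+-\mathbf p\rangle .\end{aligned}$$
The last line is at most $\frac12\|\boldsymbol\xi\|^2-\theta\langle\boldsymbol\xi,\mathbf z-\mathbf p\rangle$. So the potential $\Phi=\mathcal D(\mathbf y)+\mu(1+\theta)\|\mathbf z-\mathbf p\|^2$ satisfies
$$\mathbb E\Phi^+\le\frac{\mathbb E\Phi}{1+\theta}+\frac{T\sigma^2}2 .$$

**The whole phase.** At the start, $\mathbf y=\mathbf z$, so $\mathbb E\Phi\le2\mathcal R$. After $t$ rounds,
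$$\mu\,\mathbb E\|\mathbf z-\mathbf p\|^2\le2e^{-t\theta/2}\mathcal R+T\sigma^2/\theta .$$
The length of the phase gives $t\theta/2\ge18S_j$. The lemma now follows from $\mu\ge1/n$ and $w_k\ge e^{-6S_j}$. ∎

### B.4 PROOF OF THEOREM 3

If $\ell=K$, Theorem 2 suffices. So assume $\ell=\ln(1/\sigma)$. Let $J$ be the largest integer with $2^J\le10^{-6}\bar m$. For $C_0$ large, $2^J\ge10$. Set
$$S=\big\lceil\ell/2^J+2\ln K\big\rceil,\qquad n=\max\big\{2^{J+1},\ \lceil8/(\epsilon S^2)\rceil\big\}.$$
Then $K^2\le e^S$ and $2e^{5S}\le K^{11}e^{C\ell/\bar m}$. It is therefore enough to achieve deviation $2\sigma e^{5S}$.

If $2^JS>K/1000$, then $15K/\bar m\le S$. Theorem 2 gives deviation at most $\sigma K^2e^S\le\sigma e^{2S}$, and we are done. Otherwise, run PAM-SGD with parameters $n,S,J$.

**Cost.** Since $n\le3\cdot2^J+8/(\epsilon S^2)$,
$$2^JS^2n\le3(2^JS)^2+8\cdot2^JK^2/\bar m\le11\cdot10^{-6}K^2 .$$
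So the number of rounds is at most
$$\sum_{j=0}^J37S\sqrt{2^jn}\le127S\sqrt{2^Jn}\le K,$$
and each round uses $T=nS\le K^2$ queries. The same estimate gives $2n\le K^2\le e^S$. Hence $n^{3/2}T\le e^{3S}$ and $4T\le e^{2S}$.

**Distance to the path.** By Lemma 4 and $S_J\ge\ln(1/\sigma)$, the initial error satisfies $\mathcal R\le4T\le\sigma^2e^{20S_J}$. Suppose that $\mathcal R\le\sigma^2e^{20S_j}$ before phase $j$. Lemma 5 gives
$$\mathcal R^+\le2\sigma^2e^{9S_j}\le\sigma^2e^{10S_j}.$$
Since $S_j=2S_{j-1}$, this is the hypothesis for phase $j-1$. After phase $0$,
$$\mathbb E\|z_T-p_T\|^2\le\sigma^2e^{10S}.$$
The point $p_T$ is the same in both runs, so the deviation is at most $2\sigma e^{5S}$.

**Accuracy.** Since $2^J\ge10$, we have $\sigma^2e^{10S}\le\sigma e^{10}K^{20}\le\epsilon/2$. Smoothness and the bound $\frac12\|\nabla F(p_T)\|^2\le F(p_T)-F^\star$ now give
$$\mathbb EF(z_T)-F^\star\le2\big(F(p_T)-F^\star\big)+\mathbb E\|z_T-p_T\|^2\le\frac4{nS^2}+\frac\epsilon2\le\epsilon .\qquad∎$$
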